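# How Often Must Private Policy Optimization Read Its Trajectories?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private reinforcement learning algorithms usually access their users' trajectories through a limited number of differentially private releases. For linear MDPs with adversarial rewards, the regret bound of He (2026) contains a term $K/\sqrt M$, where $K$ counts episodes and $M$ counts releases. The choice $M\asymp\sqrt K$ gives $\widetilde O(K^{3/4})$. We determine how far this trade-off can be improved by bounds that do not depend on the number of states, even if the policy may change in every episode and releases may have any length. For arbitrary bounded rewards, regret $\Omega(K/\sqrt M)$ is unavoidable. For linear rewards and scheduled releases, the minimax regret is $\widetilde\Theta(\sqrt K+K/M)$. If releases can be requested on demand, logarithmically many are necessary and sufficient for $\widetilde O(\sqrt K)$ regret, up to polynomial factors in the dimensions. Privacy causes all three lower bounds: on the same instances, $O(\log\log K)$ non-private releases suffice.

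## 1 Introduction

A service that learns from its users must protect the trajectories they generate. The standard design in private reinforcement learning (RL) publishes differentially private (DP) statistics of those trajectories and computes policies from the statistics. This yields joint differential privacy (JDP) (Kearns et al., 2014; Vietri et al., 2020). Each release uses privacy budget and requires access to raw data, so one would like few releases.

Adversarial rewards make this difficult. When the reward changes, so do the value functions, and the regression targets must be computed again. He (2026) controls this cost with the batched policy optimization of Zhong and Zhang (2023). With $M$ releases in $K$ episodes, batching contributes $K/\sqrt M$ to the regret, and the final rate is $\widetilde O(K^{3/4})$.

It is unclear whether this loss is necessary, for two reasons. First, under full-information feedback a learner can keep reacting to rewards between releases, so lower bounds for rarely switching policies do not apply. Second, the transitions never change, and one long release might describe them well enough for all future rewards. We therefore ask:

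> *What is the smallest regret of a private learner that reads its trajectories only $M$ times?*

The answer depends on the reward class and on how release times are chosen. Our contributions are the following.

1. **Lower bounds (Theorem 1).** One family of two-stage MDPs gives the three lower bounds below. They hold even if rewards need no protection. In particular, for arbitrary rewards and $M\asymp\sqrt K$, the exponent $3/4$ is optimal.

2. **An algorithm with few releases (Theorem 2).** In the setting of He (2026), with adaptive linear rewards that must also be protected, we obtain $\widetilde O(\sqrt{K/\epsilon})$ regret under pure JDP with logarithmically many releases. No trajectory is used twice. The main tool is an online linear optimization algorithm whose total number of oracle calls is polylogarithmic in $K$.

| Rewards | Release times | Regret with $M$ releases | Releases for $\widetilde O(\sqrt K)$ regret |
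|---|---|---|---|
| arbitrary | any | $\Omega(K/\sqrt M)$, tight for public rewards and $M\lesssim\sqrt K$ | $\widetilde\Omega(K)$ |
| linear | scheduled | $\widetilde\Theta(\sqrt K+K/M)$ | $\widetilde\Theta(\sqrt K)$ |
| linear | on demand | $\widetilde\Theta(\sqrt K)$ once $M\ge M_0$ | between $\Omega(d\log K)$ and $M_0$ |

Here $d$ and $p$ are the transition and reward dimensions, $H$ is the horizon, and $M_0=O((p^3H^3+dH)\log(pHK))$. The table takes $\epsilon$ constant and $K$ large. Tildes hide polynomials in the model parameters and in logarithms, but no dependence on the number of states. The $\sqrt K$ lower bound is the classical one for two actions.

### 1.1 Related Work

We mention the closest work here and discuss techniques in Appendix A. Without privacy, Sherman et al. (2024) and Cassel and Rosenberg (2024) obtain $\widetilde O(\sqrt K)$ regret for adversarial linear rewards, recomputing regressions throughout the run. He (2026) gives the private guarantee that we start from. For fixed rewards, Luyo et al. (2021) obtain $\widetilde O(K^{3/5})$ by batching, and He and Zhou (2026) identify gaps in earlier claims of $\sqrt K$ private regret with logarithmically many updates.

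Rates of the form $K/M$ and $K/\sqrt M$ are known when the *policy* is frozen between updates (Wang et al., 2021; Chen et al., 2020). Our learners have no such restriction.

## 2 Preliminaries

### 2.1 Linear MDPs with adversarial rewards

We use the model of He (2026). There are finitely many states, $A\ge 2$ actions, and $K\ge2$ episodes of $H$ stages, each starting at $x_1$.

**Definition 1 (Linear transitions and rewards).** An MDP is *linear* if $P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h$, where $\phi(x,a)\in\mathbb R^d$ is known and has norm at most one. The signed measures $\mu_h$ are unknown and satisfy $\|\sum_x\mu_h(x)v(x)\|\le\sqrt d$ for all $[0,1]$-valued $v$.

Rewards $r^{(k)}_h$ take values in $[0,1]$. They are *linear* if $r_h^{(k)}=\langle\psi,\theta_h^{(k)}\rangle$ with $\|\theta_h^{(k)}\|\le L$, where $\psi(x,a)\in\mathbb R^p$ is known and has norm at most one.

Unmarked norms are Euclidean. Before episode $k$, the adversary chooses $r^{(k)}$ as a function of the public transcript and its own independent seed. The learner plays a Markov policy $\pi^{(k)}$ and then sees all of $r^{(k)}$. For linear rewards it takes the minimum-norm coefficients. Writing $V^{\pi,k}$ for the value of $\pi$ at $x_1$ under $r^{(k)}$, we define
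$$\mathrm{Reg}(K)=\max_\pi\sum_{k=1}^K\big(V^{\pi,k}-V^{\pi^{(k)},k}\big).$$

### 2.2 Differential privacy and releases

The record of user $k$ consists of her state responses to all action histories and her rule for choosing $r^{(k)}$ from the transcript. An output is $(\epsilon,\delta)$-DP if its laws $P,P'$ on inputs differing in one record satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. A learner is $(\epsilon,\delta)$-JDP if this holds for the transcript, the final policy and the actions of all other users together.

**Definition 2 ($M$-release learner).** The learner consists of a *curator*, who stores the trajectories, and a *planner*. At most $M$ times, between episodes, the planner requests a *release*. The curator then publishes a time-stamped message of any length, computed from everything that has happened. The planner's policies, requests and public messages are functions of its random seed, the earlier releases and the earlier reward functions. Its seed also drives action sampling.

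The learner is *scheduled* if each release time is announced by the preceding release, and the first is announced before episode 1. Otherwise it is *on demand*.

It is *$(\epsilon,\delta)$-trajectory-private* if, for all fixed seeds of the planner and the adversary, the sequence of releases is $(\epsilon,\delta)$-DP under replacement of one user's state responses.

The algorithm of He (2026) is scheduled and trajectory-private, with one release per batch. A JDP learner that computes actions directly from other users' raw trajectories falls outside this definition, and our lower bounds do not apply to it.

## 3 Regret with a Limited Number of Releases

**The hard instances.** Let $N=3000K^6$, and let the set $\mathcal J$ of *labels* consist of $K$ disjoint pools of size $N$. Label $j$ has a hidden parameter $\omega_j=(I_j,\varphi_j)\in[d]\times[0,\pi/2]$. Put $\xi_j=\sin^2\varphi_j$. Each user has an independent *profile* $y\in\{0,\dots,d\}^{\mathcal J}$ with independent coordinates: $y_j=I_j$ with probability $\xi_j$, and $y_j=0$ otherwise.

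Take $H=2$. An action $(i,j)$ consists of a *door* $i\in[d]$ and a label. At stage 1, door $i$ leads to the state $(i,y)$. At stage 2, every action leads back to $x_1$. This is a linear MDP with $\phi(x,(i,j))=e_i$.

Rewards vanish at stage 1 and at $x_1$. Each label $j$ defines a stage-2 reward in one of two ways.

- In the *arbitrary version*, the reward at $(i,y)$ is $\mathbb 1\{y_j=i\}$.
- In the *linear version*, fix entrywise nonnegative unit vectors $v_j\in\mathbb R^p$ with pairwise inner products at most $1/(4d)$. Set $\psi((i,y),(i',j'))=\mathbb 1\{y_{j'}=i\}\,v_{j'}$. The reward with label $j$ has coefficient $v_j$.

**Theorem 1.** *Let $1\le M\le K$, $\epsilon\le1$ and $\delta\le1/(20K^3)$. For every $(\epsilon,\delta)$-trajectory-private $M$-release learner, each of the following holds for some $\omega$ and some adversary.*

*(a) In the arbitrary version with $d=2$,*
$$\mathbb E\,\mathrm{Reg}(K)\ge \frac{K}{200\sqrt M}-1.$$

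*(b) In the linear version with $d\ge2$, if the learner is scheduled,*
$$\mathbb E\,\mathrm{Reg}(K)\ge \frac{K}{8(M+1)}-1.$$

*(c) In the linear version with $d\ge3$,*
$$\mathbb E\,\mathrm{Reg}(K)\ge \frac Kd\Big(1-\frac2d\Big)^{M+1}-1.$$

*The linear version has $L=1$ and $p=O(d^2\log K)$. If the schedule is fixed in advance, the adversaries in (a) and (b) are oblivious.*

Since $\mathrm{Reg}(K)\le K$ here, the same bounds, less one, apply to guarantees with failure probability $1/K$. We next describe an algorithm for all linear MDPs with linear rewards.

**Feature expectations.** Let $n=pH+1$. Let $\Psi_h(x,a)\in\mathbb R^{pH}$ equal $\psi(x,a)/\sqrt H$ in block $h$ and zero elsewhere. Define
$$z^\pi=\mathbb E_\pi\sum_h\Psi_h(x_h,a_h),\qquad \vartheta^{(k)}=\sqrt H\,(\theta^{(k)}_1,\dots,\theta^{(k)}_H).$$
Then $V^{\pi,k}=\langle z^\pi,\vartheta^{(k)}\rangle$, with $\|z^\pi\|\le1$ and $\|\vartheta^{(k)}\|\le LH$. Let $\mathcal Z$ be the closed $1/K$-neighborhood of the set of all $z^\pi$.

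**Rounds and folds.** Let $q=\lceil1/\epsilon\rceil$. Episodes are grouped into *rounds* of length $B=qN_{\rm f}$. In each round the curator adds $q$ trajectories, chosen by their position, to each of $N_{\rm f}$ *folds*. A fold is opened for one private regression and never used again.

**The oracle.** Given a unit vector $\rho$, optimistic value iteration on $H$ unopened folds returns a policy $\pi$, a point $z$ and a width $w$. The point satisfies $\langle\rho,z\rangle\ge\sup_{\mathcal Z}\langle\rho,\cdot\rangle$ and lies within $2w+1/K$ of $z^\pi$. The points obtained in one release form a *menu*.

> **Algorithm 1.** Maintain affine functions $s_1,\dots,s_n$ that are nonnegative on $\mathcal Z$. While a full round remains, repeat the following *period*.
>
> 1. Request a release, in which the curator builds a new menu as in Lemma C.1.
> 2. In each round $t$, choose a convex combination $z_t$ of the menu by online gradient ascent. Let $\nu_t$ and $w_t$ be the same combination of the policies and of the widths.
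> 3. In each episode of the round, privately draw a policy from $\nu_t$ and play it.
> 4. Publish the round's average of $\vartheta^{(k)}$ with Laplace noise, and use it for the gradient step.
> 5. End the period when the test in Lemma C.1 fires or the period's sum of $w_t$ reaches $\bar w$. Rescale the $s_i$ as in that lemma.

The parameters are specified in Appendix C.

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $\gamma\in(0,1)$. Algorithm 1 is $(\epsilon,0)$-JDP and $(\epsilon,0)$-trajectory-private. It makes at most*
$$M_0=O\big((p^3H^3+dH)\log(pHK)\big)$$
*releases, and each trajectory enters at most one of them. For every linear MDP and every adaptive adversary with linear rewards, with probability at least $1-\gamma$,*
$$\mathrm{Reg}(K)\le\mathrm{poly}\big(d,p,H,L,\log(K/\gamma)\big)\sqrt{K/\epsilon}.$$
*A variant with $M$ equally spaced releases has the same privacy guarantees and additional regret at most $HM_0\lceil K/M\rceil$.*

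The next two results show that Theorem 1(a) is tight and that all three lower bounds come from privacy.

**Proposition 3.** *Let $\epsilon\le 1$ and $M\le\sqrt{K/H}$. For linear MDPs with arbitrary public rewards, some scheduled $(\epsilon,0)$-trajectory-private $M$-release learner satisfies, with probability at least $1-\gamma$,*
$$\mathrm{Reg}(K)\le\mathrm{poly}\big(d,H,\log(AK/\gamma)\big)\Big(K/\sqrt M+\sqrt{MK/\epsilon}\Big).$$

**Proposition 4.** *On the instances of Theorem 1, with labelled or zero rewards, a non-private scheduled learner with $O(\log\log K)$ releases has expected regret $\widetilde O(\sqrt K)$.*

## 4 Proof Sketch

**Lower bounds.** By a fingerprinting argument, private releases carry information about only a small fraction of the labels. After each release the adversary switches to a random new label. The planner sees the new reward function, but cannot tell which door it favors until the next release.

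In (a), these hidden advantages add up as a random walk. In (b), the adversary waits for a long announced gap. In (c), blind play earns only $O(1/d)$ per episode. The planner can therefore afford to extend its elapsed time by only a factor $1+O(1/d)$ per release.

**Upper bound.** The learner's gain plus its regret allowance, minus the gain of $z$, is an affine function of $z$. We certify that it is nonnegative on $\mathcal Z$ by keeping it above $s_1+\dots+s_n$.

During a period this function changes by $\sum_i\alpha_is_i$. While $\alpha$ is small, rescaling the $s_i$ renews the certificate without any data. Gradient ascent makes the change nonnegative on the menu, and the menu is built so that this forces $\sum_i\alpha_i\ge\|\alpha\|/(5n)$. Thus, whenever $\alpha$ grows enough to require a release, $|\det(s_1,\dots,s_n)|$ has grown by a factor $1+\Omega(n^{-2})$. The determinant is at most $(nK)^{O(n)}$, so this happens only $O(n^3\log(nK))$ times.

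**Remark (Size of the state space).** The hard instances have exponentially many states, so Theorem 1 concerns bounds that are independent of their number. This includes the bound of He (2026), whose appendix explains how to replace its logarithmic dependence on the state space by a dependence on $p$.

**Remark (Polynomial factors).** The dependence on $d,p,H$ in Theorem 2 is considerably worse than in He (2026). We have not optimized it or the running time.

## 5 Conclusion

The $K/\sqrt M$ cost of batched private policy optimization is unavoidable for arbitrary rewards. For linear rewards it can be reduced to $K/M$ on the same schedule, and no further. Choosing release times from the observed rewards removes the cost with logarithmically many releases.

## 6 Open Problem

He (2026) asks for JDP regret that is independent of the number of states under arbitrary rewards. We do not settle that question. Theorem 1(a) shows that any solution within Definition 2 with regret $K^{1-c}$, for $0<c\le1/2$, needs $\Omega(K^{2c})$ releases. Our construction leaves open the case of moderately large state spaces.

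*What is the optimal regret with $M$ releases and arbitrary rewards when the bound may depend polylogarithmically on the number of states?*

## Appendix A. Detailed Related Work

**Fingerprinting.** Lemma B.1 is a version of the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). It uses the prior of Tardos (2008) and the score formulation of Cai et al. (2023). Aliakbarpour et al. (2024) test a private publication on a random coordinate to separate privacy models in multitask learning. We repeat such a test after every release and implement it with low-dimensional linear rewards.

**Online learning with oracles.** Follow-the-perturbed-leader makes one optimization call per round. Its lazy version makes about $\sqrt K$ calls in total against an oblivious adversary (Kalai and Vempala, 2005). Our menu construction adapts the separation-or-decomposition routines of Garber (2017) and Hazan et al. (2018). The determinant update resembles the method of Yamnitsky and Levin (1982). The new step is that the learner's own gains raise the same determinant, which bounds the number of calls over the whole run.

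**Optimism and rare updates.** Our oracle combines optimistic value iteration (Jin et al., 2020), propagation of bonuses (Wang et al., 2020) and noisy regression statistics (Shariff and Sheffet, 2018). Noisy reward averages come from He (2026). Determinant doubling gives logarithmically many updates for fixed rewards (Wang et al., 2021), and Zhou (2026) obtains $\widetilde O(d)$ private regression updates in linear contextual bandits. Those rules track the growth of the data. They do not account for changing rewards.

## Appendix B. Proof of Theorem 1

We first construct the vectors $v_j$. Give each label an independent uniform word of length $m_0=\lceil48d\log|\mathcal J|\rceil$ over $8d$ symbols. By the Chernoff bound, two words agree in more than $m_0/(4d)$ positions with probability at most $e^{-m_0/(24d)}\le|\mathcal J|^{-2}$. So some choice has no such pair. Let $v_j$ be the normalized one-hot encoding of word $j$. Then $p=8dm_0=O(d^2\log K)$.

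Draw the $\omega_j$ independently and uniformly, so that $\mathbb E\xi_j=1/2$ and $\mathbb E\xi_j^2=3/8$. It suffices to prove the bounds on average over $\omega$ and the adversary's seed.

**Lemma B.1.** *Let $O$ be an $(\epsilon,\delta)$-DP function of the $K$ profiles. Let $j$ be uniform in one pool and let $\omega'$ be a fresh parameter, both independent of everything else. Then $(O,j,\omega_{-j},\omega_j)$ and $(O,j,\omega_{-j},\omega')$ are within total variation distance $1/(3K^2)$.*

*Proof.* Given $\omega$, the law $P_\omega$ of $O$ is a finite mixture of fixed laws, with weights smooth in the angles. Let $p_\omega$ be its density with respect to the sum of those laws. Put $D_j(\omega)=\int|\partial_{\varphi_j}p_\omega|$.

Fix $\omega$ with all angles in $(0,\pi/2)$. For $j$ in the pool, the score of user $k$ with respect to $\varphi_j$ is
$$S^{(k)}_j=2\,\frac{\mathbb 1\{y^{(k)}_j\ne0\}-\xi_j}{\sqrt{\xi_j(1-\xi_j)}}.$$
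The scores are independent, with mean zero and variance 4. Let $\sigma_j(o)=\operatorname{sign}\partial_{\varphi_j}p_\omega(o)$. Differentiating the mixture weights gives
$$\sum_jD_j(\omega)=\sum_{k=1}^K\mathbb E\langle\sigma(O),S^{(k)}\rangle .$$

Let $O'$ be the output when profile $k$ is resampled. Given all profiles, $|\langle\sigma(\cdot),S^{(k)}\rangle|$ takes values in $[0,\|S^{(k)}\|_1]$. Integrating the DP inequality over its level sets yields
$$\mathbb E|\langle\sigma(O),S^{(k)}\rangle|\le e^\epsilon\,\mathbb E|\langle\sigma(O'),S^{(k)}\rangle|+\delta\,\mathbb E\|S^{(k)}\|_1\le2e^\epsilon\sqrt N+2\delta N .$$
The last step uses the independence of $O'$ and $S^{(k)}$.

Setting $\varphi_j$ to zero changes $P_\omega$ by at most $\frac12\int_0^{\pi/2}D_j\,d\varphi_j$ in total variation. This quantity has mean $\frac\pi4\mathbb ED_j$, and the resulting law does not depend on $I_j$. By the triangle inequality,
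$$\mathbb E\,\mathrm{TV}\big(P_{(\omega_{-j},\omega_j)},P_{(\omega_{-j},\omega')}\big)\le\tfrac\pi2\,\mathbb ED_j .$$
Since $\omega_j$ and $\omega'$ are exchangeable, the distance in the lemma is at most the average of the left side over $j$. It is therefore at most
$$\pi K\big(e^\epsilon/\sqrt N+\delta\big)\le\frac{\pi}{10K^2}\le\frac1{3K^2}.\qquad\square$$

Each of our adversaries divides time into at most $K$ nonempty *phases* and starts a new phase after every release. It draws $j_m$ uniformly from pool $m$. Phase $m$ is either *active*, repeating the reward with label $j_m$, or has zero rewards. The phase structure depends only on the release times and their announcements.

Let $\ell_m$ be the length of phase $m$. Let $n_m(i)$ be the sum over the phase of the probabilities of choosing door $i$. Both are zero if the phase does not occur.

**Lemma B.2.** *There are a filtration $(\mathcal F_m)$ and parameters $\omega'_m$ such that:*

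1. *$\ell_m$, $n_m$ and the activity of phase $m$ are $\mathcal F_m$-measurable;*
2. *$\omega_m'$ is uniform, independent of $\mathcal F_m$, and $\mathcal F_{m+1}$-measurable;*
3. *with probability at least $1-1/(3K)$, we have $\omega'_m=\omega_{j_m}$ for all $m$.*

*Proof.* Let $O_m$ consist of the planner's seed, the labels $j_1,\dots,j_{m-1}$ and the releases before phase $m$. It is an $(\epsilon,\delta)$-DP function of the profiles, and $j_m$ is independent of $(O_m,\omega)$. No release occurs inside a phase. Hence $(O_m,j_m)$ determines the planner's policies in phase $m$ and the time at which the phase ends.

Let $\mathcal F_m$ be generated by $O_m$, $j_m$, $\omega_{j_1},\dots,\omega_{j_{m-1}}$ and independent auxiliary coins $c_1,\dots,c_{m-1}$. The pools are disjoint, so Lemma B.1 applies. It shows that the conditional law of $\omega_{j_m}$ given $\mathcal F_m$ is, on average, within $1/(3K^2)$ of uniform. Use $c_m$ to couple it maximally with a uniform $\omega'_m$, and take a union bound over $m$. $\square$

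Thus, in any expression with values in $[-2K,K]$, replacing every $\omega_{j_m}$ by $\omega_m'$ changes the expectation by at most one. Below, $I_m$ and $\xi_m$ denote the parameters of phase $m$.

**Proof of (a).** Make every phase active, and also start a new phase after each multiple of $\lceil K/M\rceil$ episodes. There are at most $2M$ phases, each of length at most $2K/M$. With $v=2K^2/M$, we have $v/4\le\sum_m\ell_m^2\le v$.

Let $b_m=\xi_m$ if $I_m=1$, and $b_m=-\xi_m$ otherwise. Door $i$ has value $\xi_m\mathbb 1\{I_m=i\}$ in phase $m$, so
$$\mathrm{Reg}(K)=\frac12|X|-\frac12\sum_m\big(n_m(1)-n_m(2)\big)b_m,\qquad X=\sum_m\ell_mb_m .$$
After the replacement, both sums are martingales. The second term has mean zero, and $\mathbb EX^2\ge3v/32$. Integrating Azuma's inequality gives $\mathbb EX^4\le16v^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{K}{100\sqrt M}.\qquad\square$$

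**An inequality for the linear version.** Let $m^*$ be an active phase such that $\{m^*=m\}\in\mathcal F_m$ for all $m$. Let $k^*$ be the number of episodes in active phases.

The policy that picks door $I_{m^*}$ and then label $j_{m^*}$ earns at least $\ell_{m^*}\xi_{m^*}$ in total. Under the reward with label $j$, every action at $(i,y)$ earns at most $\mathbb 1\{y_j=i\}+1/(4d)$. Therefore
$$\mathrm{Reg}(K)\ge\ell_{m^*}\xi_{m^*}-\sum_{m\text{ active}}\Big(\xi_m\,n_m(I_m)+\frac{\ell_m}{4d}\Big).$$
The right side lies in $[-2K,K]$. Since $\sum_i n_m(i)=\ell_m$, Lemma B.2 gives
$$\mathbb E\,\mathrm{Reg}(K)\ge\mathbb E\Big[\frac{\ell_{m^*}}2-\frac{3k^*}{4d}\Big]-1.\tag{B.1}$$

**Proof of (b).** The releases divide the episodes into at most $M+1$ gaps, and the length of each is known when it starts. Activate only the first gap of length at least $K/(M+1)$. Then $k^*=\ell_{m^*}$, and (B.1) gives the claim. $\square$

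**Proof of (c).** Put $c=2/d$ and $R=cK(1-c)^{M+1}$. Keep all phases active until the first episode $k$ by which the current phase has lasted at least $R+ck$ episodes. End that phase, call it $m^*$, and give zero rewards afterwards.

Such an episode always exists. Otherwise there are at most $M+1$ phases, and their endpoints $0=k_0<k_1<\cdots$ satisfy $k_m-k_{m-1}<R+ck_m$. Equivalently,
$$(1-c)(k_m+R/c)<k_{m-1}+R/c.$$
Iterating gives $K+R/c<(R/c)(1-c)^{-(M+1)}=K$, a contradiction.

Thus $\ell_{m^*}\ge R+2k^*/d$, and (B.1) gives $\mathbb E\,\mathrm{Reg}(K)\ge R/2-1$. $\square$

**Proof of Proposition 4.** In the arbitrary version, let $\Pi_0$ contain one policy per door. In the linear version, let it contain the policies that choose a door and then maximize $\langle\psi,\rho\rangle$ for some $\rho$, with fixed tie-breaking. Such a policy depends on $\rho$ only through the signs of $O(|\mathcal J|^2)$ linear forms on $\mathbb R^p$. Hence $\log|\Pi_0|=O(p\log(dK))$. In both versions, $\Pi_0$ contains a best policy in hindsight.

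Every episode reveals a fresh profile, whichever door is chosen. Apply Hoeffding's inequality with a union bound over $\Pi_0$, $\mathcal J$ and $t$. With probability $1-1/K$, the first $t$ profiles estimate all policy values under all labels to within $\widetilde O(t^{-1/2})$.

Publish the raw profiles after episodes $t_i=\lceil K^{1-2^{-i}}\rceil$ for $1\le i\le\lceil\log_2\log_2K\rceil$, as in Cesa-Bianchi et al. (2013). Run exponential weights over $\Pi_0$ on the estimated values. We have $t_1\le 2\sqrt K$ and $t_{i+1}/\sqrt{t_i}\le2\sqrt K$, and the last $t_i$ is at least $K/2$. So the estimation errors sum to $\widetilde O(\sqrt K)$, which also bounds the regret of exponential weights. $\square$

## Appendix C. Proof of Theorem 2

We begin with a deterministic statement. Let $n\ge 2$, and let $\mathcal Z\subset\mathbb R^{n-1}$ be an unknown set of points of norm at most 2 that contains a ball of radius $1/K$. An *optimistic oracle* answers a unit vector $\rho$ with a point $z$ such that
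$$\|z\|\le4,\qquad \langle\rho,z\rangle\ge\sup_{\mathcal Z}\langle\rho,\cdot\rangle.$$
Its answers need not lie in $\mathcal Z$ or be consistent with each other. Put $U=28nK^2$.

**Lemma C.1 (Online optimization with few oracle calls).** *There is a deterministic algorithm that works in periods and calls the oracle only when a period starts. In each round it plays a convex combination $z_t$ of that period's answers and then observes an arbitrary $g_t$ with $\|g_t\|\le1$. Suppose that periods are also ended externally, at most $M_1$ times. Over any $T\le K$ rounds, the algorithm uses at most*
$$M_0=\lceil M_1+1+1600n^3\log U\rceil$$
*periods and at most $Q_0=O(n^3M_0\log U)$ oracle calls, and*
$$\sup_{z\in\mathcal Z}\sum_{t\le T}\langle g_t,z-z_t\rangle\le4n+18\sqrt{M_0T}.$$

*Proof.* Identify affine functions with their coefficient vectors in $\mathbb R^n$. We maintain a basis $s_1,\dots,s_n$. Write $f_\alpha=\sum_i\alpha_is_i$, $\Delta=|\det(s_1,\dots,s_n)|$ and $\kappa=1/(5n)$.

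*Step 1: the invariant.* Let $T_m$ be the lengths of the finished periods. We maintain, for all $z\in\mathcal Z$,
$$s_i(z)\ge0\ \text{ for all }i,\qquad\sum_is_i(z)\le4n+18\sum_m\sqrt{T_m}+\sum_t\langle g_t,z_t-z\rangle,\tag{C.1}$$
where $t$ ranges over the rounds of finished periods.

Initially, let $s_i(z)=2+\langle e_i,z\rangle$ for $i<n$ and $s_n(z)=2n-\langle\mathbf 1,z\rangle$. Their sum is $4n-2$, so (C.1) holds. Also $\Delta=4n-2\ge1$, and no update below decreases $\Delta$.

By (C.1), $0\le s_i\le D$ on $\mathcal Z$, where $D=4n+24K\le14nK$. Since $\mathcal Z$ contains a ball of radius $1/K$, the linear part of $s_i$ has norm at most $DK/2$. Its constant term is then at most $D+DK$ in absolute value. So $\|s_i\|\le U$, and Hadamard's inequality gives $\Delta\le U^n$.

*Step 2: building the menu.* Start each period with an empty menu. For $j\in[n]$, define the following convex set in terms of the current basis and menu:
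$$\mathcal C_j=\Big\{\alpha:\ \|\alpha\|\le2,\ \ \sum_{i\ne j}\alpha_i\le-\kappa/2,\ \ f_\alpha\ge0\text{ on the menu}\Big\}.$$
Let $r=\kappa/(20nU^{n+1})$. While some $\mathcal C_j$ has at least the volume of a ball of radius $r$, take its centroid $\alpha$. Call the oracle in the direction opposite to the linear part of $f_\alpha$, or in any direction if that part is zero. Add the answer $z$ to the menu. It satisfies $f_\alpha(z)\le\inf_{\mathcal Z}f_\alpha$. There are two cases.

If $f_\alpha(z)<0$, the new constraint excludes the centroid. By Grünbaum (1960), a halfspace that excludes the centroid of a convex body keeps at most a $1-1/e$ fraction of its volume.

If $f_\alpha(z)\ge0$, then $f_\alpha\ge0$ on $\mathcal Z$, and we perform a *cut*. With $\eta=\kappa/16$, simultaneously set
$$s_i\leftarrow(1-\eta\alpha_i)s_i\quad(i\ne j),\qquad s_j\leftarrow(1-\eta\alpha_j)s_j+\eta f_\alpha .$$
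This preserves nonnegativity on $\mathcal Z$ and the sum of the $s_i$, so (C.1) still holds. It multiplies $\Delta$ by $\prod_{i\ne j}(1-\eta\alpha_i)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, a cut raises $\log\Delta$ by at least
$$\eta\kappa/2-4\eta^2=\kappa^2/64 .$$

Between cuts the sets $\mathcal C_j$ only shrink. A run of calls without a cut therefore has length $O(n^2\log(2/r))=O(n^3\log U)$.

*Step 3: the guarantee of the menu.* We claim that when the loop ends,
$$f_\alpha\ge0\text{ on the menu}\quad\Longrightarrow\quad\sum_i\alpha_i\ge\kappa\|\alpha\|.\tag{C.2}$$
In particular the menu is nonempty. To prove the claim, let $\|\alpha\|=1$ with $f_\alpha\ge0$ on the menu.

Suppose first that $\sum_{i\ne j}\alpha_i<-\kappa$ for some $j$. Let $e$ be the coordinates of the constant function 1 in the current basis. Cramer's rule and $\Delta\ge1$ give $\|e\|_1\le nU^{n-1}\le U^n$. Put $\nu=\kappa/(4U^n)$. If $\|u\|\le r$, then
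$$|f_u|\le5nUr=\nu\ \text{ on the menu},\qquad \|\nu e+u\|_1\le\kappa/2.$$
So $\alpha+\nu e+u\in\mathcal C_j$. Then $\mathcal C_j$ contains a ball of radius $r$, which contradicts termination.

Hence $\sigma=\sum_i\alpha_i$ satisfies $\sigma-\alpha_j\ge-\kappa$ for every $j$. Summing over $j$ gives $\sigma\ge-2\kappa$. If $\sigma<\kappa$, then every $\alpha_j<2\kappa$, and
$$1\le\|\alpha\|_1=2\sum_j\alpha_j^+-\sigma<4n\kappa+2\kappa\le1.$$
This contradiction proves (C.2).

*Step 4: playing a period.* Number the rounds of the period from 1. Run projected gradient ascent with steps $8/\sqrt t$ on the convex hull of the menu, whose diameter is at most 8. Its regret after any $t$ rounds is at most $12\sqrt t$ (Zinkevich, 2003). So the affine function
$$f^{(t)}(z)=12\sqrt t+\sum_{u\le t}\langle g_u,z_u-z\rangle,\qquad f^{(0)}=0,$$
is nonnegative on the menu.

The *test* fires at the first $t$ for which the coordinates of $f^{(t)}$ in the basis have norm at least $\kappa/2$. The period then ends, and we choose $f_\alpha$ on the segment from $f^{(t-1)}$ to $f^{(t)}$ with $\|\alpha\|=\kappa/2$. If the period ends at round $t$ without the test firing, we take $f_\alpha=f^{(t)}$.

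In both cases, $f_\alpha\ge0$ on the menu and $f_\alpha\le f^{(t)}+6$ on $\mathcal Z$. Set $s_i\leftarrow(1+\alpha_i)s_i$. This adds $f_\alpha$ to $\sum_is_i$, so (C.1) is preserved. By (C.2), $\log\Delta$ increases by at least
$$\sum_i\alpha_i-\|\alpha\|^2\ge\kappa\|\alpha\|/2 .$$
This is nonnegative, and it equals $\kappa^2/4$ when the test fires.

*Step 5: counting.* Since $0\le\log\Delta\le n\log U$, cuts and firings together number at most $64\kappa^{-2}n\log U=1600n^3\log U$. So there are at most $M_0$ periods and at most $2M_0$ runs of calls. The regret bound follows from (C.1) and the Cauchy–Schwarz inequality. $\square$

We now implement the oracle. For $\iota\ge1$ and a large absolute constant $C$, put
$$b=12dn/\epsilon,\qquad\lambda=4(d+n)b\iota,\qquad\beta=C\sqrt{nd\lambda}.$$

A *regression* takes a stage $h$, a fold, and a function $f$ from states to a closed convex subset of $[-2,2]^n$. Let $(\phi_\tau,x'_\tau)$ be the stage-$h$ features and next states in the fold. The curator publishes
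$$\widetilde\Lambda=\lambda I+\sum_\tau\phi_\tau\phi_\tau^\top+E_1,\qquad\widetilde u=\sum_\tau\phi_\tau f(x_\tau')^\top+E_2 .$$
Here $E_1$ is symmetric, and the free entries of $E_1,E_2$ are independent Laplace variables of scale $b$. Let $\widehat f(x,a)$ be the projection of $\widetilde u^\top\widetilde\Lambda^{-1}\phi(x,a)$ onto the convex set. Put $\Gamma(x,a)=\beta\|\phi(x,a)\|_{\widetilde\Lambda^{-1}}$.

**Lemma C.2 (Confidence bound).** *Suppose $f$ is fixed and the trajectories in the fold are independent. Let $\Sigma=\lambda I+\sum_\tau\mathbb E\,\phi_\tau\phi_\tau^\top$. With probability at least $1-6d^2ne^{-\iota}$, we have $\widetilde\Lambda\succ0$ and, for all $(x,a)$,*
$$\|\widehat f(x,a)-P_hf(x,a)\|\le\Gamma(x,a)\le\sqrt2\,\beta\,\|\phi(x,a)\|_{\Sigma^{-1}}.$$

*Proof.* Write $\Lambda=\widetilde\Lambda-E_1$. We use three events.

First, except with probability $(d^2+dn)e^{-\iota}$, every noise entry has absolute value at most $b\iota$. Both noise matrices then have Frobenius norm at most $\lambda/4$.

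Second, $\Sigma^{-1/2}(\Lambda-\Sigma)\Sigma^{-1/2}$ is a sum of independent centered matrices of norm at most $1/\lambda$, with total variance at most $1/\lambda$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $1/4$ with probability at most $2de^{-\lambda/35}\le2de^{-\iota}$. On these two events, $\widetilde\Lambda\succeq\Sigma/2$ and $\widetilde\Lambda\succeq3\Lambda/4$. This gives the upper bound on $\Gamma$.

Third, condition on the stage-$h$ states and actions. The residuals $\chi_\tau=f(x'_\tau)-P_hf(x_\tau,a_\tau)$ are independent and centered. By Hoeffding's inequality, except with probability $2dne^{-\iota}$, all entries of $\Lambda^{-1/2}\sum_\tau\phi_\tau\chi_\tau^\top$ have absolute value at most $\sqrt{8\iota}$.

By Definition 1, $P_hf=\Theta^\top\phi$ for a matrix $\Theta$ whose columns have norm at most $4\sqrt d$. Moreover,
$$\widetilde u-\widetilde\Lambda\Theta=\sum_\tau\phi_\tau\chi_\tau^\top+E_2-(\lambda I+E_1)\Theta.$$
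Each column on the right has $\widetilde\Lambda^{-1}$-norm $O(\sqrt{d\iota}+\sqrt\lambda+\sqrt{d\lambda})=O(\sqrt{d\lambda})$. The Cauchy–Schwarz inequality gives the error bound before projection. Since $P_hf(x,a)$ lies in the convex set, projection does not increase the error. $\square$

Let $\mathcal D_h\subset\mathbb R^{pH}$ contain the vectors that vanish in blocks before $h$ and whose blocks have norm at most $1/\sqrt H$. Given $\rho$, set $F_{H+1}=0$ and $W_{H+1}=0$. For $h=H,\dots,1$, regress $(F_{h+1},W_{h+1})$ on a new fold, with convex set $\mathcal D_{h+1}\times[0,2]$. From the result $(\widehat F,\widehat W,\Gamma_h)$, define
$$F_h(x,a)=\Psi_h(x,a)+\widehat F(x,a),\qquad W_h(x,a)=\min\{2,\ \widehat W(x,a)+2\Gamma_h(x,a)\}.$$
Let $\pi_h(x)$ maximize $\langle\rho,F_h(x,a)\rangle+W_h(x,a)$, and let $F_h(x),W_h(x)$ be the values at that action. The oracle returns
$$\pi,\qquad w=W_1(x_1),\qquad z=F_1(x_1)+(w+1/K)\rho.$$

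**Lemma C.3 (Optimism).** *If these $H$ regressions satisfy the conclusion of Lemma C.2, then $z$ is a valid answer of an optimistic oracle for $\mathcal Z$, and*
$$\|z-z^\pi\|\le2w+1/K,\qquad w\le3\sum_h\mathbb E_\pi\Gamma_h(x_h,a_h).$$

*Proof.* At every $(x,a)$, we have $\|F_h-\Psi_h-P_hF_{h+1}\|\le\Gamma_h$ and
$$\min\{2,\,P_hW_{h+1}+\Gamma_h\}\le W_h\le P_hW_{h+1}+3\Gamma_h.$$
Unrolling the upper bound along $\pi$ gives the bound on $w$.

Let $F_h^\pi$ be the true expected sum of $\Psi_h,\dots,\Psi_H$ under $\pi$. Both $F_h$ and $F^\pi_h$ have norm at most one. Backward induction gives
$$\|F_h-F_h^\pi\|\le\min\{2,\ \Gamma_h+P_hW_{h+1}\}\le W_h,$$
and the bound on $\|z-z^\pi\|$ follows.

Finally, let $Q^*_h\le1$ be the optimal action value for the rewards $\langle\rho,\Psi_h\rangle$. We claim that $\langle\rho,F_h\rangle+W_h\ge Q_h^*$. This is immediate where $W_h=2$. Elsewhere, backward induction and the choice of $\pi_{h+1}$ give
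$$\langle\rho,F_h\rangle+W_h\ge\langle\rho,\Psi_h\rangle+P_h\big(\langle\rho,F_{h+1}\rangle+W_{h+1}\big)\ge Q_h^*.$$
Thus $\langle\rho,z\rangle\ge\max_{\pi'}\langle\rho,z^{\pi'}\rangle+1/K$. Also $\|z\|\le4$. $\square$

**Parameters.** Take $M_1=dH\log_2(1+K)$, and take $M_0$ and an integer $Q_0\ge n$ from Lemma C.1. Set
$$N_{\rm f}=HQ_0,\qquad T=\lfloor K/B\rfloor,\qquad\iota=\log\frac{20d^2nN_{\rm f}K}{\gamma},$$
$$G=5LH\iota,\qquad\bar w=5\beta\sqrt{HT/q}.$$
Let $\bar\vartheta_t$ be the average reward vector of round $t$. The planner publishes $\bar\vartheta_t+\zeta_t$, where $\zeta_t$ has independent Laplace coordinates of scale $4LH\sqrt n/(\epsilon B)$. It uses $g_t=(\bar\vartheta_t+\zeta_t)/G$.

The algorithm *aborts* if it would exceed $M_0$ periods or $N_{\rm f}$ folds, if some $\widetilde\Lambda$ is not positive definite, or if some $\|g_t\|>1$. It then publishes nothing further and plays a fixed policy. It also plays a fixed policy in a final incomplete round. The bound on the number of releases therefore holds on every input.

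**Lemma C.4 (Privacy and independence).** *Algorithm 1 is $(\epsilon,0)$-JDP and $(\epsilon,0)$-trajectory-private. Conditional on the transcript just before a fold is opened, the trajectories in that fold are independent, and those from round $t$ follow $\nu_t$.*

*Proof.* Fix the adversary's seed, the seeds for drawing policies, and a value of the transcript. These determine all mixtures and regression targets. They also determine the trajectory and reward of each user from her own record.

Replacing one record therefore changes at most two of the published statistics. The first is a regression, whose $\ell_1$ sensitivity is at most $2(d+2n\sqrt d)\le6dn$. The second is a reward average, whose $\ell_1$ sensitivity is at most $2LH\sqrt n/B$. Each changes the product of Laplace densities by a factor of at most $e^{\epsilon/2}$.

So the transcript together with these seeds is $\epsilon$-DP. The final policy is a function of this output. Each user's actions are a function of this output and her own record. This gives JDP by the billboard lemma (Hsu et al., 2016). Fixing the reward noise as well and changing only state responses gives trajectory privacy.

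For independence, give each episode its own independent seed for its policy draw and its transitions. By induction over time, the transcript before a fold is opened depends only on the noise, the adversary's seed and the seeds of episodes in previously opened folds. Each trajectory in the new fold is a function of its own seed and of $\nu_t$, which that transcript determines. $\square$

**Remaining proof of Theorem 2.** If $B>K$, then $\mathrm{Reg}(K)\le HK\le H\sqrt{BK}$, which suffices. Assume $B\le K$.

*The good event.* By Lemmas C.2 and C.4 and a union bound, the following holds with probability at least $1-\gamma/2$. Every regression performed satisfies Lemma C.2, and every coordinate of every $\zeta_t$ is at most $\iota$ times its scale in absolute value. Since $\epsilon B\ge n$, this gives $\|\zeta_t\|\le4LH\iota$ and $\|g_t\|\le1$.

*Periods ended by the widths.* At the start of a period, all unopened folds have the same population matrices
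$$\Sigma_h=\lambda I+q\sum_{\text{past }t}\mathbb E_{\nu_t}\big[\phi(x_h,a_h)\phi(x_h,a_h)^\top\big].$$
Let $\Sigma_h'$ be the corresponding matrices at its end. Put $\tau=\sum_h\operatorname{tr}\big(\Sigma_h^{-1}(\Sigma'_h-\Sigma_h)\big)$. Lemmas C.2 and C.3 and the Cauchy–Schwarz inequality give
$$\sum_{t\in\text{period}}w_t\le5\beta\sum_{t\in\text{period}}\sum_h\mathbb E_{\nu_t}\|\phi(x_h,a_h)\|_{\Sigma_h^{-1}}\le\bar w\sqrt\tau .$$
If the left side reaches $\bar w$, then $\tau\ge1$, and $\prod_h\det\Sigma_h$ grows by a factor of at least $1+\tau\ge2$. This product lies between $\lambda^{dH}$ and $(\lambda+K)^{dH}$. So at most $M_1$ periods end in this way.

Lemma C.1 therefore applies, and the algorithm never aborts. Since $w_t\le2$, we also have $\sum_tw_t\le M_0(\bar w+2)$.

*Regret.* Let $\bar z_t=\mathbb E_{\pi\sim\nu_t}z^\pi$. For every policy $\pi$,
$$\sum_t\langle\bar\vartheta_t,z^\pi-\bar z_t\rangle=G\sum_t\langle g_t,z^\pi-z_t\rangle+\sum_t\langle\zeta_t,z_t-z^\pi\rangle+\sum_t\langle\bar\vartheta_t,z_t-\bar z_t\rangle .$$
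Lemma C.1 bounds the first sum. By Lemma C.3, the third is at most $LH(2\sum_tw_t+1)$.

The second sum is at most $\sum_t\langle\zeta_t,z_t\rangle+\|\sum_t\zeta_t\|$, uniformly in $\pi$. The vector $\zeta_t\mathbb 1\{\|\zeta_t\|\le G\}$ is symmetric, is drawn after $z_t$, and equals $\zeta_t$ on the good event. Azuma's inequality therefore bounds this sum by $5G\sqrt{2nT\iota}$.

Each policy is drawn from $\nu_t$ independently of the current reward. Another application of Azuma's inequality bounds the total sampling error by $H\sqrt{2K\iota}$. These martingale bounds fail with total probability at most $\gamma/2$. Altogether,
$$\mathrm{Reg}(K)\le HB+H\sqrt{2K\iota}+BG\big(4n+18\sqrt{M_0T}+5\sqrt{2nT\iota}\big)+BLH\big(2M_0(\bar w+2)+1\big).$$

Both $B$ and $B\sqrt T$ are at most $\sqrt{BK}\le\sqrt{2N_{\rm f}K/\epsilon}$. Also $B\bar w\le5\beta\sqrt{HN_{\rm f}K}$, where $\beta=O\big(dn\sqrt{(d+n)\iota/\epsilon}\big)$. This proves the regret bound.

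*Equally spaced releases.* Allow a release before episodes $1,\ 1+\lceil K/M\rceil,\ 1+2\lceil K/M\rceil,\dots$. When a period ends, play a fixed policy until the next such time and discard the intervening episodes. Unused releases are empty.

Whether an episode belongs to a complete round is public before it starts. The preceding argument therefore applies to the retained episodes, which form at most $T$ rounds. At most $M_0\lceil K/M\rceil$ episodes are discarded, and each costs at most $H$. $\square$

**Proof of Proposition 3.** We run the batched method of Zhong and Zhang (2023) with a new fold for every regression. Take $n=1$, $N_{\rm f}=MH$ and $q=\lceil K/(M^2H)\rceil$, and define $\iota$ as above. Then $B\le2K/M$, and there are $T\le M$ complete rounds.

Round $t$ uses a single policy $\pi_t$, initially uniform, and is followed by a release. Let $\bar r_t$ be its average reward. Starting from $V_{H+1}=0$, regress $f=V_{h+1}/H$ on a new fold and set
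$$Q_{t,h}=\bar r_{t,h}+\min\{H-h,\ H(\widehat f+\Gamma_{t,h})\},\qquad V_h=\langle Q_{t,h},\pi_{t,h}\rangle .$$
Then update the policy at every state by exponential weights on $Q_{t,h}$. Trajectory privacy and independence follow as in Lemma C.4.

By Lemma C.2, with probability at least $1-\gamma$, we have $0\le Q_{t,h}-\bar r_{t,h}-P_hV_{h+1}\le2H\Gamma_{t,h}$ throughout. Telescope these Bellman errors along a comparator $\pi$ and along $\pi_t$, as in the value difference lemma of Cai et al. (2020). The regret of round $t$ against $\pi$ is at most
$$B\sum_h\mathbb E_\pi\langle Q_{t,h},\pi_h-\pi_{t,h}\rangle+2BH\sum_h\mathbb E_{\pi_t}\Gamma_{t,h}.$$
By the exponential weights bound, the first terms sum to at most $BH^2\sqrt{2M\log A}$.

For the second terms, the population matrix $\Sigma_{t,h}$ of the fold includes round $t$. Concavity of $\log\det$ gives
$$q\,\mathbb E_{\pi_t}\|\phi(x_h,a_h)\|^2_{\Sigma_{t,h}^{-1}}\le\log\det\Sigma_{t,h}-\log\det\Sigma_{t-1,h}.$$
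Hence $\sum_t\mathbb E_{\pi_t}\Gamma_{t,h}\le\beta\sqrt{2dT\log(1+K)/q}$. Finally, $B\sqrt{T/q}\le\sqrt{KMH}$, and an incomplete last round costs at most $HB$. Combining these bounds proves the proposition. $\square$
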